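\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}_c}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear images of compact convex random sets.\\ Limits to the Tukey depth of a center.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random vector of sufficiently high dimension has a low-dimensional linear image with a point of Tukey depth at least $1/2-\eps$. We show that this fails for compact convex random sets. For each $p\ge2$, we construct a random set in $\R^p$ all of whose linear images onto $\R^k$, $2\le k\le p$, have maximal depth $1/(k+1)$, the least possible value. We then locate the transition between the two behaviours up to a logarithmic factor. For fixed $k\ge 2$ and $p\to\infty$, images of maximal depth at least $1/2-o(1)$ are guaranteed for sets of dimension $o(p/\log p)$, but not for sets of dimension $\rho p$ with any fixed $\rho>0$. Finally, we prove a Dvoretzky theorem for arbitrary compact convex random sets. If $k\le c\eps^8\log p$, some image in $\R^k$ has a center of depth at least $1/2-\eps$ once it is thickened by at most $\eps$ times its own size.
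\end{abstract}

\section{Introduction}

An observation that records the ranges of several related quantities is naturally represented by a compact convex set. When the quantities are numerous, one usually keeps a few linear combinations of them, so that each observed set is replaced by a linear image. It then matters whether the combinations can be chosen so that the reduced data have a good center.

Statistical depth measures the quality of a center. The halfspace depth of Tukey \cite{Tukey} was extended to compact convex random sets by Cascos, Li and Molchanov \cite{Cascos}. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} derived the same function from a notion of halfspace and studied a list of properties for it. The first two concern us here.
\begin{itemize}
\item[P1.] The depth is invariant under non-singular matrices and under the addition of a fixed set.
\item[P2.] If, in each direction, the support function of the random set is symmetric about that of a set $K$, then $K$ is a deepest set. Its depth is at least $1/2$.
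\end{itemize}
Without symmetry, a set of depth $1/2$ need not exist; see \cite{Medians}, where this is shown for fuzzy data. A singular matrix, which P1 excludes, can only increase the depth. Thus one may hope to remove the symmetry assumption in P2, at least approximately, by choosing a singular matrix well.

For random vectors this works. Rado's theorem \cite{Rado} gives a point of depth $1/(k+1)$ in every $k$-dimensional image. Magazinov and P\'or \cite{MP} proved that, for $2\le k<p$, some $k$-dimensional image has a point of depth at least $1/(k+1)+1/(3(k+1)^3)$. Bukh, Matou\v{s}ek and Nivasch \cite{BMN} obtained the depth $(p-1)/(2p-1)$ for $k=2$. Klartag's theorem on nearly radial marginals \cite{Klartag} implies that $1/2-\eps$ can be reached for any fixed $k$ when $p$ is large, as noted in \cite{MP}. For a single convex body, the theorem of Dvoretzky and Milman \cite{Dvoretzky,Milman} gives an image close to a ball. Later work includes a version for random vectors under moment assumptions \cite{Meckes} and a polynomial bound that handles finitely many bodies at once \cite{KM}. We know of no earlier work on the corresponding depth question for random sets.

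Our aim is to determine how far P1 and P2 can be improved in this direction. We prove four results.
\begin{itemize}
\item[I.] In general no improvement is possible. There is a random set in $\R^p$ whose images onto $\R^k$, $2\le k\le p$, all have maximal depth $1/(k+1)$, and this persists under small perturbations (Theorem \ref{thm:main}). Hence the depth bounds for vectors that improve on Rado's have no analogue for general sets.
\item[II.] For each $\rho\in(0,1]$ and all large $p$, there is a random set of dimension at most $\rho p$ whose images onto $\R^k$, $k\ge2$, all have maximal depth at most $1/2-c\rho^6$ (Theorem \ref{thm:prop}).
\item[III.] If the sets have dimension at most $m$ and $p\ge Ck(m+1)\eps^{-2}\log((m+2)/\eps)$, some image in $\R^k$ has a center of depth at least $1/2-\eps$ (Theorem \ref{thm:thin}).
\item[IV.] For arbitrary sets and $k\le c\eps^8\log p$, the same holds after a random thickening of relative size at most $\eps$ (Theorem \ref{thm:dvor}). For a non-random body this is the Dvoretzky--Milman theorem, apart from the dependence on $\eps$.
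\end{itemize}
Results III and IV need no moment or continuity assumptions. Their proofs follow the plan of \cite{Milman,Klartag}, which is to choose a position and then project at random.

Section \ref{sec:prel} collects notation and the published results that we use. Section \ref{sec:max} introduces the maximal depth and gives general bounds for it. The four results are stated and proved in Section \ref{sec:results}, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries on compact convex random sets}\label{sec:prel}

We write $\Kc(\R^p)$ for the non-empty compact convex subsets of $\R^p$, $d_{\mathcal H}$ for the Hausdorff metric, $B^p$ for the unit ball and $\Sp^{p-1}$ for the unit sphere. For $K\in\Kc(\R^p)$, put
$$s_K(x)=\max_{y\in K}\langle y,x\rangle\quad(x\in\R^p),\qquad \|K\|=\max_{y\in K}\|y\|.$$
The dimension of $K$ is that of its affine hull. For a linear map $A$ we have $s_{AK}(x)=s_K(A^Tx)$. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $s_{\Pi_EK}$ agrees with $s_K$ on $E$. The $k$-dimensional subspaces of $\R^p$ form a compact algebraic manifold $\mathcal G_{p,k}$ of dimension $k(p-k)$.

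A compact convex random set $\Gamma$ is a Borel measurable map from a probability space $(\Omega,\mathcal A,\Pb)$ to $\Kc(\R^p)$. The space may be enlarged to carry an independent uniform variable. The symbols $g$ and $G$ denote a standard Gaussian vector and matrix, independent of $\Gamma$, and $\gamma$ is the standard Gaussian measure. Probabilities and expectations over them carry a subscript. The letters $c,C$ denote positive absolute constants whose values may change.

We use Gaussian concentration, nets of the sphere, norm bounds for Gaussian matrices and Dudley's inequality as they appear in \cite{Vershynin}. We also use the following facts.
\begin{itemize}
\item[(F1)] If $f$ is smooth on $\Sp^{p-1}$ with sufficiently small $C^2$-norm, then $1+f$ is the support function of a smooth, strictly convex body \cite[Section 2.5]{Schneider}.
\item[(F2)] Let $Y$ and $Z\subseteq\R^n\times Y$ be semialgebraic. If each fibre $Z_y\subseteq\R^n$ has codimension greater than $\dim Y$, then $\bigcup_yZ_y$ is Lebesgue null \cite{BCR}. Such a count is used for a related purpose in \cite{BMN}.
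\item[(F3)] If $c_i>0$ and $\sum_{i\le n} c_i\Pi_{V_i}\preceq I$, then for non-negative measurable $F_i$,
$$\int\prod_iF_i(\Pi_{V_i}x)^{c_i}\,d\gamma(x)\le\prod_i\Big(\int F_i(\Pi_{V_i}x)\,d\gamma(x)\Big)^{c_i}.$$
When the sum equals $I$, this is the geometric Brascamp--Lieb inequality \cite{Barthe}. Otherwise, add rank-one projections with $F_i=1$.
\item[(F4)] For a convex set $Q\subseteq\R^r$ and $h>0$, let $Q^+=Q+hB^r$ and $Q^-=\{x:x+hB^r\subseteq Q\}$. Then $\gamma(Q^+\setminus Q)$ and $\gamma(Q\setminus Q^-)$ are at most $4r^{1/4}h$ \cite{Ball,Bentkus}.
\item[(F5)] Every non-zero seminorm $N$ satisfies $\Pb_g(N(g)\le t\,\Ex_gN(g))\le Ct$ for $t>0$ \cite{Latala}.
\item[(F6)] For a law $\nu$ on $\R$ and $n\ge2$, let $\mathcal H_n(\nu)$ consist of the half-lines $(-\infty,t]$ and $(-\infty,t)$, where $t$ runs over the lower quantiles of $\nu$ of orders $1/n,\dots,(n-1)/n$. By monotonicity, every law $\mu$ satisfies
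$$\sup_t|\mu((-\infty,t])-\nu((-\infty,t])|\le\frac1n+\max_{H\in\mathcal H_n(\nu)}|\mu(H)-\nu(H)|.$$
\end{itemize}

\section{Maximal depth and linear images in $\Kc(\R^p)$}\label{sec:max}

The Tukey depth of $K$ with respect to $\Gamma$ is \cite{Cascos,GNT}
\begin{equation}\label{eq:depth}
D_{CT}(K;\Gamma)=\inf_{u\in\Sp^{p-1}}\min\{\Pb(s_\Gamma(u)\le s_K(u)),\ \Pb(s_\Gamma(u)\ge s_K(u))\}.
\end{equation}
We define the \emph{maximal depth}, and the best maximal depth of a $k$-dimensional image, by
$$\tau(\Gamma)=\sup_KD_{CT}(K;\Gamma),\qquad\tau_k(\Gamma)=\sup\{\tau(A\Gamma):A:\R^p\to\R^k\text{ linear and onto}\}.$$
If $\Gamma=\{X\}$, then $\tau(\Gamma)$ is the maximal halfspace depth of the vector $X$.

Passing to an image restricts the directions in \eqref{eq:depth}, so $D_{CT}(AK;A\Gamma)\ge D_{CT}(K;\Gamma)$. Hence $\tau_k(\Gamma)$ is non-increasing in $k$. By P1, $\tau(A\Gamma)=\tau(\Pi_E\Gamma)$, where $E$ is the range of $A^T$. The following bound, obtained by Rado's argument, serves as the baseline for our examples.

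\begin{lemma}\label{lem:rado}
Every compact convex random set in $\R^k$ satisfies $\tau(\Gamma)\ge1/(k+1)$.
\end{lemma}

\begin{proof}
Fix $0<\alpha<1/(k+1)$. Let $a(u)$ be the least $t$ with $\Pb(s_\Gamma(u)\le t)\ge\alpha$, and let $b(u)$ be the greatest $t$ with $\Pb(s_\Gamma(u)\ge t)\ge\alpha$. Let $K$ be the intersection of the halfspaces $\{\langle x,u\rangle\le b(u)\}$, $u\in\Sp^{k-1}$.

Fix $v\in\Sp^{k-1}$ and add the halfspace $\{\langle x,v\rangle\ge a(v)\}$ to this family. Each of the events $s_\Gamma(u)>b(u)$ and $s_\Gamma(v)<a(v)$ has probability at most $\alpha$. So, given $k+1$ of the halfspaces, with positive probability the points of $\Gamma$ that maximize $\langle\cdot,v\rangle$ belong to all of them. By Helly's theorem and compactness, the whole family has a common point. Thus $K\neq\emptyset$ and $a\le s_K\le b$, which gives $D_{CT}(K;\Gamma)\ge\alpha$.
\end{proof}

Our lower bounds for $\tau_k$ come from a stronger property of the image.

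\begin{definition}
A compact convex random set $\Gamma$ in $\R^k$ is \emph{$\eps$-round} if there is a distribution function $F$ such that $|\Pb(s_\Gamma(u)\le t)-F(t)|\le\eps$ for all $u\in\Sp^{k-1}$ and $t\in\R$.
\end{definition}

\begin{lemma}\label{lem:round}
If $\Gamma$ is $\eps$-round, then $D_{CT}(tB^k;\Gamma)\ge1/2-\eps$ for some $t\ge0$.
\end{lemma}

\begin{proof}
If $F$ has a median $t\ge0$, take that value. Otherwise $\Pb(s_\Gamma(u)\le0)\ge1/2-\eps$ for every $u$. Since $s_\Gamma(u)+s_\Gamma(-u)\ge0$, also $\Pb(s_\Gamma(u)\ge0)\ge\Pb(s_\Gamma(-u)\le0)\ge1/2-\eps$. So $t=0$ works.
\end{proof}

Our upper bounds come from the behaviour of $\Gamma$ near a single direction.

\begin{proposition}\label{prop:corner}
Let $\Gamma$ take finitely many values in $\Kc(\R^k)$, $k\ge2$, and let $u\in\Sp^{k-1}$ and $t\in\R$. Suppose that $\Omega$ is partitioned into non-empty events $\Omega_1,\dots,\Omega_k$ and events $\Omega_-,\Omega_+$ such that:
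\begin{itemize}
\item $s_\Gamma(u)<t$ on $\Omega_-$ and $s_\Gamma(u)>t$ on $\Omega_+$;
\item on $\Omega_i$, $s_\Gamma(u)=t$ and $s_\Gamma$ is differentiable at $u$ with gradient $x_i$;
\item the points $x_1,\dots,x_k$ are affinely independent.
\end{itemize}
Then $\tau(\Gamma)\le\max\{\Pb(\Omega_-),\ \Pb(\Omega_+)+\max_i\Pb(\Omega_i)\}$.
\end{proposition}

\begin{proof}
Let $K\in\Kc(\R^k)$. If $s_K(u)<t$, its depth is at most $\Pb(\Omega_-)$. If $s_K(u)>t$, its depth is at most $\Pb(\Omega_+)$.

Suppose that $s_K(u)=t$, and take $x\in K$ with $\langle x,u\rangle=t$. By homogeneity $\langle x_i,u\rangle=t$, so the $x_i$ form an affine basis of the hyperplane $\{\langle\cdot,u\rangle=t\}$. Some barycentric coordinate of $x$, say the $i$-th, is positive. Since that coordinate is an affine function vanishing at the other $x_j$, there is $v\perp u$ with $\langle x,v\rangle>\langle x_j,v\rangle$ for all $j\ne i$. For small $h>0$,
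$$s_K(u+hv)\ge t+h\langle x,v\rangle>s_\Gamma(u+hv)\quad\text{on }\Omega_-\cup\bigcup_{j\ne i}\Omega_j.$$
Therefore $D_{CT}(K;\Gamma)\le\Pb(\Omega_+)+\Pb(\Omega_i)$.
\end{proof}

\section{Depth of linear images of compact convex random sets}\label{sec:results}

\subsection{Result I. No image improves on the baseline.}

By Lemma \ref{lem:rado}, a maximal depth of $1/(k+1)$ is the worst that can occur in $\R^k$. A single random set attains it in every image of every dimension $k\ge2$.

\begin{theorem}\label{thm:main}
For every $p\ge2$ there is a random set $\Gamma$ in $\R^p$, taking finitely many values, all smooth and strictly convex, such that
\begin{equation}\label{eq:main}
\tau(A\Gamma)=\frac1{k+1}\quad\text{for all }2\le k\le p\text{ and all linear maps }A\text{ onto }\R^k.
\end{equation}
Moreover, there is $\eta>0$ such that \eqref{eq:main} holds for every compact convex random set $\Gamma'$ with $d_{\mathcal H}(\Gamma',\Gamma)\le\eta$ almost surely.
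\end{theorem}

In particular, \eqref{eq:main} holds for some random polytopes. It also holds for $\Gamma+\eta UB^p$, with $U$ independent and uniform on $[0,1]$, whose support function has a density in every direction.

The proof uses two lemmas. Let $E\in\mathcal G_{p,k}$ and let $\Phi$ be a smooth map from an open subset of $\Sp^{p-1}$ to $\R^{k-1}$. We call $u\in E\cap\Sp^{p-1}$ \emph{$E$-regular} for $\Phi$ if the differential at $u$ of the restriction of $\Phi$ to $E\cap\Sp^{p-1}$ is invertible.

\begin{lemma}\label{lem:poly}
For $p\ge2$ there are polynomials $\varphi_1,\dots,\varphi_{p-1}$ on $\R^p$ such that, for all $2\le k\le p$ and $E\in\mathcal G_{p,k}$, the map $(\varphi_1,\dots,\varphi_{k-1})$ has an $E$-regular point.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the space of polynomials of degree at most $2p^2$. By Hermite interpolation, their gradients at any $p^2$ distinct points can be prescribed freely. Fix $k$ and $E$, and choose $p^2$ distinct points of $E\cap\Sp^{p-1}$. The linear map that sends $(\varphi_i)\in\mathcal P^{p-1}$ to the $p^2$ Jacobian matrices of the restriction of $(\varphi_1,\dots,\varphi_{k-1})$ at these points is onto. Hence the tuples with no $E$-regular point form a set of codimension at least $p^2>\dim\mathcal G_{p,k}$. The condition is semialgebraic in $((\varphi_i),E)$, so by (F2) almost every tuple works for all $k$ and $E$.
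\end{proof}

\begin{lemma}\label{lem:persist}
Suppose that $\Phi$ has an $E$-regular point in an open set $W\subseteq\Sp^{p-1}$. There are a neighbourhood $\mathcal N$ of $E$ and an open cube $Q\subseteq\R^{k-1}$ such that, for all $E'\in\mathcal N$ and $y\in Q$, some $E'$-regular point $u\in W$ satisfies $\Phi(u)=y$.
\end{lemma}

\begin{proof}
For $E'$ near $E$, choose rotations $O(E')$ that depend smoothly on $E'$ and carry $E$ to $E'$, with $O(E)=I$. Apply the implicit function theorem to the equation $\Phi(O(E')z)=y$ in the unknown $z\in E\cap\Sp^{p-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1.} Take the polynomials of Lemma \ref{lem:poly}. By Lemma \ref{lem:persist} and the compactness of the $\mathcal G_{p,k}$, there is $a>0$ such that, for all $k$ and $E$, the values of $(\varphi_1,\dots,\varphi_{k-1})$ at its $E$-regular points cover an open cube of side $a$. After multiplying the polynomials by a constant, we may assume $a>p$. Thus every $E\in\mathcal G_{p,k}$ has an $E$-regular point $u_E$ with
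\begin{equation}\label{eq:lattice}
\varphi_1(u_E)\in k+p\Z,\qquad\varphi_2(u_E),\dots,\varphi_{k-1}(u_E)\in\Z.
\end{equation}

\emph{Step 2.} For $2\le k\le p$, let $\chi_k:\R\to[0,1]$ be smooth, equal to $1$ near $k+p\Z$ and equal to $0$ near all other integers. Put
$$f_{k,0}=-1,\qquad f_{k,i}=\sin(2\pi\varphi_i)\quad(1\le i<k),\qquad f_{k,k}=0.$$
Give $\Omega=\{1,\dots,n\}$, $n=(p+1)!$, the uniform probability. The residue $i_k(\omega)$ of $\omega$ modulo $k+1$ is uniform on $\{0,\dots,k\}$. By (F1), for small $\beta>0$ we can define $\Gamma$ by
$$s_{\Gamma(\omega)}=1+\beta\sum_{k=2}^p\chi_k(\varphi_1)\,f_{k,i_k(\omega)}\quad\text{on }\Sp^{p-1}.$$

Fix $E\in\mathcal G_{p,k}$. By \eqref{eq:lattice}, $s_{\Gamma(\omega)}=1+\beta f_{k,i_k(\omega)}$ near $u_E$ on the sphere. Its value at $u_E$ is $1-\beta$ if $i_k(\omega)=0$, and $1$ otherwise. On the event $\{i_k=i\}$, the gradient of $s_{\Pi_E\Gamma}$ at $u_E$ is
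$$x_i=u_E+2\pi\beta\,\nabla\varphi_i(u_E)\quad(1\le i<k),\qquad x_k=u_E,$$
where $\nabla$ is the gradient along $E\cap\Sp^{p-1}$. These points are affinely independent because $u_E$ is $E$-regular. Proposition \ref{prop:corner}, with $\Omega_-=\{i_k=0\}$ and $\Omega_+=\emptyset$, gives $\tau(\Pi_E\Gamma)\le1/(k+1)$. Together with Lemma \ref{lem:rado}, this proves \eqref{eq:main}.

\emph{Step 3.} Suppose that no $\eta$ works. Then, for some $k$, there are $\eta_l\to0$, random sets $\Gamma_l$ within $\eta_l$ of $\Gamma$, matrices $A_l$ with $k$ orthonormal rows, and sets $K_l$ with $D_{CT}(K_l;A_l\Gamma_l)>1/(k+1)$. For each unit vector $u$, both
$$\Pb(s_{A_l\Gamma}(u)\le s_{K_l}(u)+\eta_l)\quad\text{and}\quad\Pb(s_{A_l\Gamma}(u)\ge s_{K_l}(u)-\eta_l)$$
exceed $1/(k+1)$. They are multiples of $1/n$, so they are at least $1/(k+1)+1/n$. The second inequality shows that the $K_l$ are bounded. Along a subsequence, $A_l\to A$ and, by Blaschke's theorem, $K_l\to K$. Since $\Gamma$ takes finitely many values, passing to the limit gives $D_{CT}(K;A\Gamma)\ge1/(k+1)+1/n$. This contradicts \eqref{eq:main}.
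\end{proof}

\subsection{Result II. Sets of proportional dimension.}

The sets in Theorem \ref{thm:main} have dimension $p$, while random vectors correspond to dimension $0$. An obstruction remains when the dimension is any fixed fraction of $p$.

\begin{theorem}\label{thm:prop}
For every $\rho\in(0,1]$ and all $p\ge p_0(\rho)$, there is a compact convex random set $\Gamma$ in $\R^p$ with $\dim\Gamma\le\rho p$ and
$$\tau_k(\Gamma)\le\frac12-c\rho^6\quad\text{for all }2\le k\le p.$$
\end{theorem}

We first construct an odd number of thin sets such that, in every plane, the median of their support functions is somewhere attained by a single set with two-dimensional image. We then split each set into three.

\begin{lemma}\label{lem:blocks}
Let $\rho\in(0,1]$, $p\ge p_0(\rho)$ and $m=\lfloor\rho p\rfloor$. There are an odd integer $J\le C\rho^{-6}$, matrices $G_1,\dots,G_J$ of size $m\times p$, and polynomials $\psi_1,\dots,\psi_J$ with arbitrarily small $C^2$-norm on $\Sp^{m-1}$, such that the functions
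$$h_j(u)=\|G_ju\|\big(1+\psi_j(G_ju/\|G_ju\|)\big),\qquad h_j(u)=0\text{ if }G_ju=0,$$
have the following property. For every $E\in\mathcal G_{p,2}$ there are an index $j$ and an open arc of $E\cap\Sp^{p-1}$ such that $G_j$ is injective on $E$ and, on the arc, $(J-1)/2$ of the $h_i$ are strictly above $h_j$ and $(J-1)/2$ are strictly below it.
\end{lemma}

\begin{proof}
Assume $p$ so large that $m-1\ge\rho p/2$. Put $\eta=(\rho/20)^2$, and let $J$ be the least odd integer above $C_0\rho^{-6}$, for a large absolute constant $C_0$.

\emph{Step 1. The matrices.} Let the $G_j$ have independent $N(0,1/m)$ entries. With probability tending to $1$ as $p\to\infty$, all of them have norm at most $4\rho^{-1/2}$. For a fixed unit vector $u$, the probability that $|\|G_ju\|-1|>\eta$ is at most $2e^{-c\eta^2m}$. So the probability that this happens for at least $J/2$ indices is at most
$$4^Je^{-c\eta^2mJ/2}\le4^Je^{-c'C_0p/\rho},$$
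with $c'>0$ absolute. The sphere has a net of mesh $\eta\rho^{1/2}/4$ with at most $e^{Cp/\rho}$ points. If $C_0$ is large, a union bound shows that, with probability tending to $1$,
\begin{equation}\label{eq:half}
\#\{j:|\|G_ju\|-1|\le2\eta\}>J/2\quad\text{for every }u\in\Sp^{p-1}.
\end{equation}
For a fixed plane $E$, the matrices that are not injective on $E$ have codimension $m-1$. By (F2), almost surely every plane has at most $2p/(m-1)\le4/\rho$ indices for which $G_j$ is not injective. Fix matrices with this property and \eqref{eq:half}.

\emph{Step 2. The polynomials.} Consider polynomials $\psi_j$ of degree at most $2p$. Let $i\ne j$, and let $E$ be a plane on which $G_i$ and $G_j$ are injective. The identity $h_i=h_j$ on $E$ determines, in terms of $\psi_i$, the values of $\psi_j$ at $2p$ distinct points of $\Sp^{m-1}$. It therefore has codimension at least $2p>\dim\mathcal G_{p,2}$. By (F2), for almost every $(\psi_1,\dots,\psi_J)$ it holds for no such $i,j,E$. Fix such a tuple, as small as required and with $|\psi_j|\le\eta/2$ on the sphere. By \eqref{eq:half}, the median of $h_1(u),\dots,h_J(u)$ lies in $\Lambda=[1-3\eta,1+3\eta]$ for every unit vector $u$.

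\emph{Step 3. The arc.} Fix $E$. If $G_j$ is not injective on $E$, the circle $E\cap\Sp^{p-1}$ splits into four quarters, on each of which $h_j$ is a constant multiple of $\cos\phi$, $\phi\in[0,\pi/2]$. Suppose that $h_j\in\Lambda$ at the angles $\phi$ and $\phi+x$ of one quarter, with $x\ge0$. Since $\cos(\phi+x)\le\cos\phi\cos x$, we get $1-6\eta\le\cos x\le1-x^2/3$. Hence $\{h_j\in\Lambda\}$ meets the circle in a closed set of length at most $4\sqrt{18\eta}<17\rho/20$.

There are at most $4/\rho$ such indices, so their sets have total length less than $2\pi$. On some open arc, therefore, the median is attained only by indices for which $G_j$ is injective on $E$. For those indices the $h_j$ are analytic on the circle and pairwise distinct, so any two agree at only finitely many points. A smaller arc has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
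It suffices to treat $k=2$. Take the objects of Lemma \ref{lem:blocks}. By Lemma \ref{lem:poly}, there is a polynomial $\varphi$ on $\R^m$ that is not constant on any great circle. Put $\Phi_j(u)=\varphi(G_ju/\|G_ju\|)$. If $G_j$ is injective on a plane $E$, then $\Phi_j$ is analytic and non-constant on $E\cap\Sp^{p-1}$. So all but finitely many points of this circle are $E$-regular for $\Phi_j$.

For $\zeta>0$, let $W_{j,\zeta}$ be the open set of unit vectors at which $G_ju\neq0$, $(J-1)/2$ of the $h_i$ exceed $h_j+\zeta$, and $(J-1)/2$ are below $h_j-\zeta$. By Lemma \ref{lem:blocks}, each plane $E$ has an $E$-regular point for some $\Phi_j$ in some $W_{j,\zeta}$. Lemma \ref{lem:persist} and compactness now give $\zeta>0$ and $\nu>0$, independent of $E$, with the following property. For each plane $E$ there are $j$ and a point $u\in W_{j,\zeta}$, $E$-regular for $\Phi_j$, with $\nu\Phi_j(u)\in\pi\Z$.

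Let $f_0=-1$, $f_1=\sin(\nu\varphi)$ and $f_2=0$. Choose $\beta>0$ so small that $\beta\max_j\|G_j\|<\zeta$ and, by (F1), each $1+\psi_j+\beta f_l$ is the support function of a body $L_{j,l}\subseteq\R^m$. Let $\Gamma$ take the $3J$ values $K_{j,l}=G_j^TL_{j,l}$ with equal probabilities. Then $\dim\Gamma\le m$, and $|s_{K_{j,l}}-h_j|<\zeta$ on $\Sp^{p-1}$.

Fix $E$, take $j$ and $u$ as above, and put $t=h_j(u)$. At $u$, the support functions of the $K_{i,l}$ with $i\ne j$ differ from $t$, and half of them are on each side of $t$. That of $K_{j,0}$ is below $t$, and those of $K_{j,1}$ and $K_{j,2}$ equal $t$. The difference of the last two is $\beta\|G_ju\|\sin(\nu\Phi_j(u))$, whose derivative along the circle does not vanish at $u$. Proposition \ref{prop:corner} gives
$$\tau(\Pi_E\Gamma)\le\frac{3(J-1)/2+1}{3J}=\frac12-\frac1{6J}\le\frac12-c\rho^6.\qedhere$$
\end{proof}

\subsection{Result III. Sets of low dimension.}

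The next result shows that the dimension of the sets in Theorem \ref{thm:prop} cannot be lowered by more than a logarithmic factor.

\begin{theorem}\label{thm:thin}
Let $\eps\in(0,1/2)$, $k\ge1$ and $m\ge0$, and suppose that
$$p\ge C\,\frac{k(m+1)}{\eps^2}\log\frac{m+2}{\eps}.$$
If $\Gamma$ is a compact convex random set in $\R^p$ with $\dim\Gamma\le m$ almost surely, then $A\Gamma$ is $\eps$-round for some linear map $A$ onto $\R^k$. In particular, $\tau_k(\Gamma)\ge1/2-\eps$.
\end{theorem}

We need a position for $\Gamma$, which we construct so that it also serves in the next subsection. For a compact convex set $L=-L$, define a degree $j(L)$ and a size $w(L)$ in one of two ways:
\begin{itemize}
\item[(a)] $j(L)=\dim L$, and $w(L)$ is the volume of $L$ in its linear span;
\item[(b)] $j(L)=\min\{1,\dim L\}$, and $w(L)=\Ex_gs_L(g)$.
\end{itemize}
In both cases we set $w(\{0\})=1$. The size is homogeneous of degree $j(L)$, and it is not increased by a linear contraction that preserves $j(L)$. In case (b) the latter follows from Jensen's inequality.

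Case (a) is a one-sided version, for random subspaces, of the positions in \cite{Tyler,Forster,Klartag,BCCT}. Case (b) is an averaged version of the $\ell$-position \cite{FT}, which was applied to Dvoretzky's theorem in \cite{Tikhomirov}.

\begin{lemma}\label{lem:position}
In either case, let $\Delta=-\Delta$ be a compact convex random set in $\R^p$ with $j(\Delta)\le r$, where $r\ge1$. Put $\sigma=2r/p$. There are $q\ge p/2$ and a linear map $T$ onto $\R^q$ such that, writing $S_e=I-\frac12ee^T$,
\begin{equation}\label{eq:position}
\Ex\log\frac{w(T\Delta)}{w(S_eT\Delta)}\le\sigma\log2\quad\text{for all }e\in\Sp^{q-1}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} For a subspace $W$, let $d(W)=\Ex[j(\Delta)-j(\Pi_{W^\perp}\Delta)]$. Choose $W_0$ of maximal dimension subject to $d(W_0)\ge\sigma\dim W_0$. Since $d\le r$, we have $\dim W_0\le p/2$. Replace $\Delta$ by its projection onto $W_0^\perp$, which we identify with $\R^q$. For $W\subseteq W_0^\perp$, the new value of $d(W)$ is the old value of $d(W_0\oplus W)-d(W_0)$. By maximality, we now have
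\begin{equation}\label{eq:stable}
d(W)<\sigma\dim W\quad\text{for every subspace }\{0\}\ne W\subseteq\R^q.
\end{equation}

\emph{Step 2.} For an invertible $q\times q$ matrix $T$, with singular values $\lambda_1\le\dots\le\lambda_q$, put
$$\Psi(T)=\Ex\log\frac{w(T\Delta)}{w(\Delta)}-\sigma\log|\det T|+\|T\|_{HS}^2.$$
The ratio lies between $\lambda_1^{j(\Delta)}$ and $\lambda_q^{j(\Delta)}$, so $\Psi$ is finite and continuous. We claim that it attains its minimum. It is invariant under multiplication on the left by orthogonal matrices. So it suffices to show that $\Psi(T_n)$ is unbounded above whenever the $T_n$ are positive definite, with eigenvalues $\lambda_{n,1}\le\dots\le\lambda_{n,q}$, and $t_n=\max_i|\log\lambda_{n,i}|\to\infty$.

Along a subsequence, the orthonormal eigenbases $(e_{n,i})$ converge to a basis $(e_i)$, and $t_n^{-1}\log\lambda_{n,i}\to a_i$. If $a_q>0$, then $\|T_n\|^2_{HS}$ grows exponentially in $t_n$, while the other terms are $O(t_n)$. Otherwise,
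$$-1=a_1\le\dots\le a_q\le a_{q+1}:=0.$$
Let $W_l=\operatorname{span}(e_1,\dots,e_l)$ and $j_l=j(\Pi_{W_l^\perp}\Delta)$, with $j_0=j(\Delta)$. The random set of indices $\mathcal I=\{l:j_{l-1}>j_l\}$ has $j_0-j_l$ elements in $[1,l]$, and $j_0$ elements in all. It is obtained by scanning $e_q,e_{q-1},\dots$ and keeping the first $j_0$ vectors that are linearly independent as functionals on the span of $\Delta$. Hence the projection $\Pi\Delta$ onto $\operatorname{span}(e_i:i\in\mathcal I)$ has dimension $j_0$.

Let $\Pi_n$ be the projection onto $\operatorname{span}(e_{n,i}:i\in\mathcal I)$. For each $\omega$ and all large $n$,
$$w(T_n\Delta)\ge w(\Pi_nT_n\Delta)=w(\Pi_n\Delta)\prod_{i\in\mathcal I}\lambda_{n,i},\qquad w(\Pi_n\Delta)\to w(\Pi\Delta)>0.$$
The variables $t_n^{-1}\log(w(T_n\Delta)/w(\Delta))$ are bounded below by $-r$. Fatou's lemma and summation by parts give
$$\liminf_n\frac{\Psi(T_n)}{t_n}\ge\Ex\sum_{i\in\mathcal I}a_i-\sigma\sum_{i=1}^qa_i=\sum_{l=1}^q(a_{l+1}-a_l)\big(\sigma l-d(W_l)\big).$$
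This is positive by \eqref{eq:stable}, which proves the claim.

\emph{Step 3.} Let $T$ minimize $\Psi$. Since $\det S_e=1/2$ and $\|S_eT\|_{HS}\le\|T\|_{HS}$, the inequality $\Psi(T)\le\Psi(S_eT)$ yields \eqref{eq:position}. The required map is the composition of $T$ with the projection of Step 1.
\end{proof}

The following lemma is a Gaussian counterpart of the tail bound for read-$k$ families in \cite{GLSS}.

\begin{lemma}\label{lem:conc}
Let $V$ be a random subspace of $\R^q$ with $\Ex\Pi_V\preceq\kappa I$. Let $f:\Omega\times\R^q\to[0,1]$ be measurable with $f(\omega,x)=f(\omega,\Pi_{V(\omega)}x)$, and put $\bar f(x)=\Ex f(\cdot,x)$. Then
$$\Pb_g\big(|\bar f(g)-\Ex_g\bar f(g)|\ge t\big)\le2e^{-2t^2/\kappa}\quad\text{for all }t>0.$$
\end{lemma}

\begin{proof}
Let $\omega_1,\omega_2,\dots$ be independent with law $\Pb$, and put $f_i=f(\omega_i,\cdot)-\int f(\omega_i,x)\,d\gamma(x)$. Fix $\kappa'>\kappa$ and $\lambda\in\R$. Almost surely, $\sum_{i\le n}\Pi_{V(\omega_i)}\preceq n\kappa'I$ for large $n$. Apply (F3) with $c_i=1/(n\kappa')$ and $F_i=e^{\lambda\kappa'f_i}$. By Hoeffding's lemma, $\int F_i\,d\gamma\le e^{\lambda^2\kappa'^2/8}$, so
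$$\int\exp\Big(\frac\lambda n\sum_{i\le n}f_i\Big)\,d\gamma\le e^{\lambda^2\kappa'/8}.$$
By the law of large numbers and Fubini's theorem, almost surely $n^{-1}\sum_{i\le n}f_i\to\bar f-\Ex_g\bar f(g)$ $\gamma$-almost everywhere. Apply Fatou's lemma, let $\kappa'\downarrow\kappa$, and use Chernoff's bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
\emph{Step 1.} Put $r=m+1$. Apply case (a) of Lemma \ref{lem:position} to $\Delta=\operatorname{conv}(\Gamma\cup-\Gamma)$, and replace $\Gamma$ and $\Delta$ by their images under $T$. Let $V$ be the linear span of $\Gamma$, so that $\dim V\le r$. Then
$$\frac{w(S_e\Delta)}{w(\Delta)}=\Big(1-\frac34\|\Pi_Ve\|^2\Big)^{1/2}.$$
So \eqref{eq:position} gives $\frac38\Ex\|\Pi_Ve\|^2\le\sigma\log2$ for every unit vector $e$. Hence $\Ex\Pi_V\preceq\kappa I$ with $\kappa=4r/p$.

\emph{Step 2.} Let $\nu$ be the law of $s_\Gamma(g)$, taken over both $\Gamma$ and $g$. Let $\mathcal H=\mathcal H_n(\nu)$ with $n=\lceil2/\eps\rceil$, and put
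$$h=\frac{\eps}{32r^{1/4}},\qquad\delta=h\Big(\frac{\eps}{2048r}\Big)^{1/2}.$$
For $H\in\mathcal H$, the random set $Q_H=\{x\in\R^q:s_\Gamma(x)\in H\}$ is convex and invariant under translations in $V^\perp$. So are its outer and inner parallel sets $Q_H^\pm$ at distance $h$. Applying (F4) in $V$, we get
\begin{equation}\label{eq:bracket}
|\Ex\gamma(Q_H^\pm)-\nu(H)|\le\eps/8.
\end{equation}

Let $G$ be a $q\times k$ Gaussian matrix, and let $\mathcal N$ be a $\delta$-net of $\Sp^{k-1}$ with at most $(3/\delta)^k$ points. By Lemma \ref{lem:conc}, the inequalities
\begin{equation}\label{eq:net}
|\Pb(Gv\in Q_H^\pm)-\Ex\gamma(Q_H^\pm)|\le\eps/4\qquad(v\in\mathcal N,\ H\in\mathcal H)
\end{equation}
hold outside a set of matrices of probability at most $8n(3/\delta)^k\exp(-\eps^2p/(32r))$. Since $\log(3/\delta)\le C\log((m+2)/\eps)$, the hypothesis on $p$ makes this at most $1/4$ and ensures $k\le q$. Also $\Ex_G\|G\|\le2\sqrt p$. We can therefore fix $G$ of rank $k$ that satisfies \eqref{eq:net} and $\|G\|\le8\sqrt p$.

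\emph{Step 3.} Let $u\in\Sp^{k-1}$, and take $v\in\mathcal N$ with $\|u-v\|\le\delta$. By Markov's inequality,
$$\Pb(\|\Pi_VG(u-v)\|>h)\le\frac{\kappa\|G\|^2\delta^2}{h^2}\le\frac{256r\delta^2}{h^2}=\frac\eps8.$$
Outside this event, $Gv\in Q_H^-$ implies $Gu\in Q_H$, which in turn implies $Gv\in Q_H^+$. With \eqref{eq:bracket} and \eqref{eq:net}, we obtain
$$|\Pb(s_\Gamma(Gu)\in H)-\nu(H)|\le\eps/2\quad\text{for all }H\in\mathcal H.$$
By (F6), $G^T\Gamma$ is $\eps$-round. Take $A=G^TT$. The last assertion follows from Lemma \ref{lem:round}.
\end{proof}

\subsection{Result IV. A Dvoretzky theorem for arbitrary random sets.}

In Theorem \ref{thm:main}, the admissible perturbation $\eta$ depends on $p$. For fixed $k$, no example can withstand perturbations of the image of a fixed relative size as $p$ grows.

\begin{theorem}\label{thm:dvor}
Let $\eps\in(0,1/2)$ and $1\le k\le c\eps^8\log p$. For every compact convex random set $\Gamma$ in $\R^p$, there are a linear map $A$ onto $\R^k$ and a random variable $R$ with
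$$0\le R\le\eps\|A\Gamma\|$$
such that $A\Gamma+RB^k$ is $\eps$-round. In particular, some ball centered at the origin, possibly of radius $0$, has depth at least $1/2-\eps$ with respect to $A\Gamma+RB^k$.
\end{theorem}

Suppose that $\Gamma$ is a non-random body $K$. If the support function of $AK$ oscillated by more than $\eps\|AK\|$ on the sphere, two of the variables $s_{AK}(u)+R$ would have laws at Kolmogorov distance $1>2\eps$. So the conclusion forces
$$(1-\eps)\|AK\|B^k\subseteq AK\subseteq\|AK\|B^k,$$
which is the Dvoretzky--Milman theorem. When $K$ is the cross-polytope, $AK$ has at most $2p$ vertices, and these inclusions require $k\le C\log p$. Thus the order $\log p$ is optimal for the roundness assertion.

The proof uses the following consequence of Lemma \ref{lem:position}.

\begin{lemma}\label{lem:lip}
Let $p\ge2$, and let $T$ be given by case (b) of Lemma \ref{lem:position} with $r=1$. Put $N=s_{T\Delta}$ and $M=\Ex_gN(g)$. With the convention $0/0=0$,
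$$\Ex\frac{N(x)}{M}\le\frac{C\|x\|}{\sqrt{\log p}}\quad\text{for all }x\in\R^q.$$
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and an outcome with $M>0$. Put $b=N(e)$, and write $g=g'+\xi e$ with $g'\perp e$. The function $h(t)=\Ex_gN(g'+te)$ is even and convex, so it is non-decreasing in $|t|$. By Jensen's inequality and the triangle inequality,
$$b|t|\le h(t)\le M+b|t|.$$
Hence $h(t)-h(t/2)\ge M$ whenever $b|t|\ge4M$. Since $M=\Ex_gh(\xi)$ and $w(S_eT\Delta)=\Ex_gh(\xi/2)$,
$$\log\frac{w(T\Delta)}{w(S_eT\Delta)}\ge\frac{\Ex_g[h(\xi)-h(\xi/2)]}{M}\ge\Pb_g(b|\xi|\ge4M).$$
When $M=0$, the left-hand side is $0$. Taking expectations and using \eqref{eq:position},
$$\Pb\big(b/M\ge4/\sqrt{\log p}\big)\ \Pb_g\big(|\xi|\ge\sqrt{\log p}\big)\le2/p.$$
The second factor is at least $cp^{-3/4}$, so the first is at most $Cp^{-1/4}$. Finally, $M\ge b\,\Ex_g|\xi|$ gives $b/M\le\sqrt{\pi/2}$. Therefore $\Ex[b/M]\le4/\sqrt{\log p}+Cp^{-1/4}$, which proves the lemma.
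\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dvor}]
Apply Lemma \ref{lem:lip} to $\Delta=\operatorname{conv}(\Gamma\cup-\Gamma)$, and replace $\Gamma$ by $T\Gamma$. Let $U$ be uniform on $[0,1]$ and independent of everything else. Put
$$R_0=\eta UM,\qquad\eta=c_1\eps^2,$$
where $c_1$ is a small absolute constant. Let $\nu$ be the law of $s_\Gamma(g)+R_0$, and let $\mathcal H=\mathcal H_n(\nu)$ with $n=\lceil4/\eps\rceil$.

\emph{Step 1.} For $H\in\mathcal H$ with endpoint $t$, put $f_H(x)=\Pb(s_\Gamma(x)+R_0\in H)$. Conditionally on $\Gamma$, this probability is
$$\min\{1,(t-s_\Gamma(x))^+/(\eta M)\}$$
if $M>0$, and it does not depend on $x$ if $M=0$. Since $|s_\Gamma(x)-s_\Gamma(y)|\le N(x-y)$, Lemma \ref{lem:lip} shows that $f_H$ is Lipschitz with constant $\ell=C/(\eta\sqrt{\log p})$. Moreover, $\Ex_gf_H(g)=\nu(H)$.

\emph{Step 2.} Let $G$ be a $q\times k$ Gaussian matrix. We use an argument of Schechtman \cite{Schechtman}. For distinct unit vectors $u,v$, the vectors $a=G(u+v)/2$ and $z=G(u-v)/2$ are independent. Given $a$, the difference
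$$f_H(Gu)-f_H(Gv)=f_H(a+z)-f_H(a-z)$$
is an odd, $\ell\|u-v\|$-Lipschitz function of the standard Gaussian vector $2z/\|u-v\|$. It is therefore centered and subgaussian with parameter $\ell\|u-v\|$. Dudley's inequality, together with Gaussian concentration at one point of the sphere, gives
$$\Ex_G\sup_{u\in\Sp^{k-1}}|f_H(Gu)-\nu(H)|\le C\ell\sqrt k.$$
The sum of these bounds over $H\in\mathcal H$ is at most $C\sqrt k/(c_1\eps^3\sqrt{\log p})$. This is at most $\eps/16$ if the constant in the hypothesis is small in terms of $c_1$. By Markov's inequality and (F6), $G^T\Gamma+R_0B^k$ is $\eps/2$-round with $G$-probability at least $3/4$.

\emph{Step 3.} Put $R=\min\{R_0,\eps\|G^T\Gamma\|\}$, and fix $u\in\Sp^{k-1}$. Since $\|G^T\Gamma\|\ge N(Gu)$, the event $R\ne R_0$ implies $N(Gu)<(\eta/\eps)M$. By (F5),
$$\Ex_G\Pb(R\ne R_0)\le C\eta/\eps\le\eps/8$$
for small $c_1$. Hence $\Pb(R\ne R_0)\le\eps/2$ with $G$-probability at least $3/4$.

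Fix $G$ of rank $k$ that satisfies the conclusions of Steps 2 and 3. Then $G^T\Gamma+RB^k$ is $\eps$-round. Take $A=G^TT$ and apply Lemma \ref{lem:round}.
\end{proof}

\section{Discussion}\label{sec:disc}

Let $c_{p,k}(m)$ be the infimum of $\tau_k(\Gamma)$ over all compact convex random sets in $\R^p$ of dimension at most $m$. This is the depth that a well-chosen $k$-dimensional image is guaranteed to reach. A Gaussian vector shows that $c_{p,k}(m)\le1/2$. For fixed $k\ge2$, our results give:
\begin{itemize}
\item $c_{p,k}(m)\to1/2$ as $p\to\infty$, if $m=o(p/\log p)$;
\item $c_{p,k}(m)\le1/2-c\rho^6$ for all large $p$, if $m\ge\rho p$ with $\rho\in(0,1]$ fixed;
\item $c_{p,k}(p)=1/(k+1)$ for every $p\ge k$.
\end{itemize}
Thus the symmetry assumption in P2 can be exchanged for dimension reduction when the sets are thin, or when a small relative thickening is acceptable. For general sets it cannot, even when each value of the support function has a density.

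Some questions remain open. We have not closed the gap between $p/\log p$ and $p$. The logarithm in Theorem \ref{thm:thin} comes from the mesh of the net, which has to account for the Gaussian surface area of convex sets in (F4). We have not optimized the exponents in $\rho^6$ and $\eps^8$. Finally, the order $\log p$ in Theorem \ref{thm:dvor} is shown to be optimal only for roundness. A deep center need not be a ball, so the conclusion about depth alone might hold in higher dimensions.

\end{document}
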